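\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\De}{D_{eik}}
\newcommand{\tr}{\tilde\rho}
\newcommand{\tu}{\tilde u}
\DeclareMathOperator{\dv}{div}

\title{Wasserstein robustness of the eikonal depth: a two-thirds law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eikonal depth of Molina-Fructuoso and Murray is robust when the data are deformed by a map whose derivative is uniformly close to the identity. We extend this result to an adversary who may, in addition, rearrange the data arbitrarily within a $p$-Wasserstein budget $\delta$. For regular densities on bounded domains we find, for every $p$ and $q$, the optimal exponent of $\delta$ that governs the increase of the depth in $L^q$. It equals $2/3$ in every dimension $d\ge2$ when $q\le 3p/2$ lies in the Sobolev range, and it has two further regimes for larger $q$. The corrupted density is not smoothed, and no bound on it enters the estimate. The estimate is necessarily one-sided: an arbitrarily small budget can make the depth uniformly small, contrary to an expectation of Molina-Fructuoso and Murray. Their expectation is correct for Huber contamination. Finally, for $p=\infty$ we treat densities of smoothness $\beta\le2$ on the whole space, including Gaussian mixtures, and obtain the optimal exponent $\beta/(1+\beta)$.
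\end{abstract}

\section{Introduction}

A statistical depth ranks points by how central they are for a distribution, and much of the value of such a ranking lies in its ability to survive corruption of the data. The \emph{eikonal depth}, introduced by Molina-Fructuoso and Murray \cite{MM}, assigns to a point the least density-weighted length of a path by which it can escape from the distribution. The main result of \cite{MM} is that this depth is isometrically robust: if the data are moved by a diffeomorphism $\Phi$ with $\|\nabla\Phi-I\|_\infty\le\e$, then each depth value changes by a factor $1+O(\e)$.

That result is motivated in \cite{MM} by the Wasserstein adversaries of distributionally robust optimization, but it does not apply to them. A bound on $\nabla\Phi$ controls the corrupted density at every point, so that the cost of every path is nearly preserved. A Wasserstein adversary, however small the budget, can tear the data apart, create holes and spikes, and change the cost of any given path by an arbitrary amount.

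Our aim is to determine what survives against an adversary who has both powers. Suppose that paths are weighted by $\rho^\alpha$, with $0<\alpha\le1$, and that the corrupted density $\tr$ satisfies $W_p(\tr,\Phi_\sharp\rho)\le\delta$. For regular $\rho$, and $q$ in the Sobolev range, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:intro}
\big\|\big(\De(\Phi(\cdot),\tr)-\Lambda_+\De(\cdot,\rho)\big)_+\big\|_{L^q}\le C\delta^{\theta}.
\end{equation}
Here $\Lambda_+=1+O(\e)$ is the best constant for $\delta=0$, and
\begin{equation}\label{eq:theta}
\theta=\min\{\theta_1,\theta_2,\theta_3\},\qquad
\theta_1=\frac23,\qquad \theta_2=\frac{2+(d-1)/q}{3+(d-1)/p},\qquad \theta_3=\frac{1+d/q}{1+d/p}.
\end{equation}
On one curve and at one point of the $(p,q)$ plane we lose an arbitrarily small amount in the exponent. We show that $\theta$ cannot be increased, that the ranges of $\alpha$ and $q$ cannot be enlarged, and that the positive part cannot be removed. In statistical terms, a Wasserstein adversary can make central points look shallow, but cannot give a substantial set of outlying points a large depth.

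Section \ref{sec:model} fixes the model, Section \ref{sec:1d} compares it with the univariate situation, and Section \ref{sec:lit} discusses earlier work. Section \ref{sec:robust} contains the main theorem, its optimality, and what can be said about two-sided estimates. Section \ref{sec:whole} treats distributions supported on all of $\R^d$. The facts about optimal paths that we need are proved in the appendix.

\subsection{Proposed model: an isometric and Wasserstein adversary}\label{sec:model}

Let $d\ge2$, and let $\Omega$ be either a bounded open subset of $\R^d$ or $\R^d$ itself. By a \emph{density on $\Omega$} we mean a probability density which is continuous on $\Omega$, vanishes outside $\Omega$, and is bounded if $\Omega$ is bounded. We work with power weights, and $0<\alpha\le1$ unless we say otherwise.

\begin{definition}[\cite{MM}]
The eikonal depth of $x\in\R^d$ for a density $\rho$ on $\Omega$ is
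\[
\De(x,\rho)=\inf_\gamma\int_\gamma\rho^\alpha\,ds,
\]
where $\gamma$ ranges over the locally Lipschitz paths which start at $x$ and end in $\R^d\setminus\Omega$, or tend to infinity if $\Omega=\R^d$. The choices $\alpha=1$ and $\alpha=1/d$ give the \emph{unnormalized} and the \emph{normalized} depth.
\end{definition}

We write $W_p$, $1\le p\le\infty$, for the Wasserstein distance, that is, the least $L^p(\pi)$ norm of $|y-y'|$ over couplings $\pi$ of the two distributions.

\begin{definition}
Let $0\le\e\le1/2$. An \emph{$\e$-isometry} is a $C^1$ diffeomorphism $\Phi$ of $\R^d$ such that the singular values of $\nabla\Phi$ lie in $[1-\e,1+\e]$ everywhere. An \emph{$(\e,\delta,p)$-corruption} of $\rho$ is a pair $(\Phi,\tr)$, where $\Phi$ is an $\e$-isometry and $\tr$ is a density on $\Phi(\Omega)$ with $W_p(\tr,\Phi_\sharp\rho)\le\delta$.
\end{definition}

The case $\delta=0$ contains the adversary of \cite{MM}. Continuity and boundedness of $\tr$ are used only qualitatively. All quantitative assumptions are placed on the clean density.

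\begin{definition}
A density $\rho$ on a bounded open set $\Omega$ is \emph{regular} if every point of $\partial\Omega$ lies on the boundary of an open ball of a fixed radius $r_0$ disjoint from $\Omega$, and if $\rho$ agrees on $\Omega$ with a function $\bar\rho$ satisfying $\|\bar\rho\|_{C^{1,1}(\R^d)}<\infty$ and $\inf\bar\rho>0$.
\end{definition}

Uniform densities on convex domains and smooth densities bounded away from zero on smooth domains are regular. In our upper bounds, the constants $c,C>0$ depend only on $d$, the exponents involved, $\operatorname{diam}\Omega$, $r_0$ and the two bounds on $\bar\rho$.

We abbreviate $u=\De(\cdot,\rho)$ and $\tu=\De(\cdot,\tr)$, and write $v_Q$ for the average of $v$ over $Q$. If $\tu$ is finite at one point, then it is locally Lipschitz on $\R^d$, with $|\nabla\tu|^{1/\alpha}\le\tr$ almost everywhere. We call $q\in[1,\infty]$ \emph{admissible} if
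\[
\frac1q\ge\alpha-\frac1d\qquad\text{and}\qquad(q,\alpha)\ne(\infty,1/d).
\]
The exponent $q=1$ is always admissible, and so is every finite $q$ for the normalized depth. For admissible $q$, the Sobolev--Poincar\'e inequality in $W^{1,1/\alpha}$ gives, on every cube or ball $Q$,
\begin{equation}\label{eq:SP}
|Q|^{-1/q}\|\tu-\tu_Q\|_{L^q(Q)}\le C\operatorname{diam}(Q)\,(\tr_Q)^\alpha .
\end{equation}
We fix a smooth radial probability density $\eta$ supported in the open unit ball, and put $\eta_a=a^{-d}\eta(\cdot/a)$.

\subsection{One dimensional case}\label{sec:1d}

On the real line the unnormalized depth is $\min\{F,1-F\}$, where $F$ is the distribution function. Hence $|\tu-u|\le|\tilde F-F|$, and
\[
\|\tu-u\|_{1}\le W_1(\tr,\rho),\qquad \|\tu-u\|_\infty\le\|\rho\|_\infty W_\infty(\tr,\rho).
\]
Robustness is thus linear and two-sided.

Both features disappear for $d\ge2$, because mass can be moved across the optimal paths. The following heuristic, which is not used in the proofs, explains the exponent $2/3$. By moving each point sideways by $\delta$, the adversary can raise the density by $\delta/h$ in a tube of width $h$ around an optimal path. The path can respond by tilting out of the tube, at an extra cost of order $h^2$. The gain $\min\{\delta/h,h^2\}$ is largest for $h=\delta^{1/3}$, where it equals $\delta^{2/3}$. The exponents $\theta_2$ and $\theta_3$ arise when the whole budget is spent on a single tube or on a single ball.

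\subsection{Related literature}\label{sec:lit}

The robustness of depths is classically measured by breakdown under contamination \cite{DG}. Wasserstein corruption is a more recent model in robust statistics, see for example \cite{ZJS}. The closest work to ours is \cite{MM}. Besides isometric robustness, it proves stability under uniformly small changes of the density, and shows that a small amount of mass can alter the depth at a single point. Other work obtains robustness by changing the object. Calder and Ettehad \cite{CE} replace shortest paths on graphs by a $p$-eikonal equation which tolerates spurious edges. Taupin and Chazal \cite{TC} obtain Wasserstein stability for a path metric after replacing the density by the distance-to-measure function, at a fixed resolution. We know of no earlier Wasserstein rate for the eikonal depth itself.

The dependence of path metrics on a rough weight has been studied in optimal transport \cite{BDFM,CJS} and in geometric analysis. Allen and Sormani \cite{AS} show that thin shortcuts prevent convergence of distances under $L^p$ convergence of metrics, and Proposition \ref{prop:lower} uses this mechanism. Allen and Bryden \cite{AB} prove Sobolev inequalities for distance functions, and upper bounds for them when the metrics are close in a Lebesgue norm. Wasserstein closeness does not imply closeness in any Lebesgue norm.

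Several of our tools are borrowed. Averaging over a pencil of curves is a standard device \cite{Se,AB}, and Cardaliaguet and Silvestre \cite{CS} use pencils with a power-law radius for Hamilton--Jacobi equations with unbounded right-hand side. The appendix is a version of the classical semiconcavity argument for exit time problems \cite{CaSi}. The length scale $\delta^{p/(p+d)}$ appears in \cite{BJR}, and our examples are transported by Moser's flow \cite{Mo}. What we add is a pencil whose width is balanced, scale by scale, against the displacements in a transport plan, together with perturbations that show the resulting exponents to be optimal.

\section{Robustness of eikonal depth}\label{sec:robust}

\subsection{Isometric robustness}

We first identify the best constants when $\delta=0$. Set
\[
\Lambda_\pm=(1\pm\e)^{1-\alpha}(1\mp\e)^{-\alpha(d-1)}.
\]
The next proof is that of \cite[Section 2.2]{MM}, with the Jacobian of $\Phi$ taken into account.

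\begin{proposition}\label{prop:iso}
For every density $\rho$, every $\e$-isometry $\Phi$ and every $x$,
\[
\Lambda_-\De(x,\rho)\le\De(\Phi(x),\Phi_\sharp\rho)\le\Lambda_+\De(x,\rho).
\]
\end{proposition}

\begin{proof}
Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $\nabla\Phi$ and let $J$ be their product. Since $(\Phi_\sharp\rho)\circ\Phi=\rho/J$, the cost of $\Phi\circ\gamma$ is $\int(\rho/J)^\alpha(\gamma)|\nabla\Phi(\gamma)\dot\gamma|\,dt$. Now $\sigma_1J^{-\alpha}=\sigma_1^{1-\alpha}(\sigma_2\cdots\sigma_d)^{-\alpha}\le\Lambda_+$, and likewise $\sigma_dJ^{-\alpha}\ge\Lambda_-$. The map $\gamma\mapsto\Phi\circ\gamma$ is a bijection between the two classes of paths, so the claim follows.
\end{proof}

\begin{example}
Let $\rho$ be uniform on $(0,1)^d$ and let $\Phi=\operatorname{diag}(1\pm\e,1\mp\e,\dots,1\mp\e)$. Near the center of the face $x_1=0$ the two depths are $x_1$ and $\Lambda_\pm x_1$, so both constants are attained. Since $\Lambda_+>1+\e$ for $\e>0$, the constants $1\pm\e$ stated in the arXiv version of \cite{MM} require this correction. For the normalized depth, $\Lambda_+=(\frac{1+\e}{1-\e})^{1-1/d}$ is bounded independently of the dimension.
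\end{example}

\subsection{Wasserstein robustness}

We call a pair $(p,q)$ \emph{critical} if $(p,q)=(1,3/2)$ or $(d+1)/p=1+(2d+1)/q$.

\begin{theorem}\label{thm:main}
Let $\rho$ be regular, let $1\le p\le\infty$, let $q$ be admissible, and let $\theta$ be given by \eqref{eq:theta}. If $(p,q)$ is not critical, then every $(\e,\delta,p)$-corruption $(\Phi,\tr)$ of $\rho$ with $\delta\le1/2$ satisfies
\[
\big\|\big(\De(\Phi(\cdot),\tr)-\Lambda_+\De(\cdot,\rho)\big)_+\big\|_{L^q(\Omega)}\le C\delta^\theta .
\]
If $(p,q)$ is critical, the same holds with any exponent smaller than $\theta$.
\end{theorem}

One has $\theta=2/3$ exactly when $q\le3p/2$. For instance, take the normalized depth, $p=2$ and $q=3$. The proportion of the clean data whose depth exceeds the isometric bound by more than $a$ is then at most $C\delta^2/a^3$. For $\alpha<1/d$ and $p=\infty$ we obtain the pointwise bound $\De(\Phi(x),\tr)\le\Lambda_+\De(x,\rho)+C\delta^{2/3}$.

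The proof rests on three propositions. In them $\rho$ is regular, $\tr$ is a density on the same set $\Omega$ with $W_p(\tr,\rho)\le\delta$, where $0<\delta\le1$, and $\pi$ is an optimal coupling of $y'\sim\rho$ and $y\sim\tr$. The first proposition concerns only the clean density and is proved in the appendix. It says that perturbing an optimal path has a quadratic price, and that optimal paths do not merge.

\begin{proposition}\label{prop:paths}
Every $x\in\Omega$ has an optimal path $\gamma_x:[0,T_x]\to\overline\Omega$ for $\rho$ which has unit speed, stays in $\Omega$ before time $T_x\le C$, and extends to a unit speed $C^2$ curve on $[0,\infty)$. These objects are Lebesgue measurable in $x$. There is a constant $H_0\in(0,1]$ such that the following hold.
\begin{enumerate}[(a)]
\item If $0<s\le2H_0$ and $|z|\le s/2$, then $\gamma_x(T_x+s)+z\notin\Omega$.
\item Let $0<H\le H_0$ and let $k:[0,T_x+2H]\to\R^d$ be Lipschitz with $|k|\le H$. If $\gamma_x+k$ meets $\Omega$, then
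\[
\int_{\gamma_x+k}\rho^\alpha\,ds\le u(x)-\rho(x)^\alpha\,\dot\gamma_x(0)\cdot k(0)+C\Big(H^2+\int|\dot k|^2\,dt\Big).
\]
\item We have $|t-t'|\le C|\gamma_x(t)-\gamma_x(t')|$ for $t,t'\in[0,T_x]$, and $|x-x'|\le C|\gamma_x(t)-\gamma_{x'}(t)|$ for $0\le t<\min\{T_x,T_{x'}\}$.
\end{enumerate}
\end{proposition}

The second proposition handles the spikes that the adversary may create. It compares $\tu$ with its local averages by means of a Calder\'on--Zygmund decomposition.

\begin{proposition}\label{prop:spikes}
Let $q$ be admissible. There is a function $R\ge0$ with $\|R\|_q\le C(\delta+\delta^{\theta_3})$ such that
\[
\tu(x)\le\tu*\eta_a(x)+Ca\qquad\text{whenever }a\in2^{\mathbb Z}\text{ and }R(x)<a.
\]
\end{proposition}

\begin{proof}
Let $A=2\cdot3^d\|\rho\|_\infty$. Let $Q_i$ be the maximal dyadic cubes with $\tr_{Q_i}>A$, and let $\ell_i$ be their side lengths. They are disjoint, $\tr_{Q_i}\le2^dA$, and $\sum\ell_i^d\le1/A$. The concentric cube $3Q_i$ has $\rho$-mass at most $A\ell_i^d/2$. Therefore
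\[
\pi\{y\in Q_i,\ |y-y'|\ge\ell_i\}\ge A\ell_i^d/2 .
\]
This gives $\sum\ell_i^{d+p}\le C\delta^p$ if $p<\infty$, and $\ell_i\le\delta$ if $p=\infty$. Define
\[
R=\sup_i\ell_i\mathbf 1_{3Q_i}+\sum_i|\tu-\tu_{Q_i}|\mathbf 1_{Q_i}.
\]
By \eqref{eq:SP}, $\|R\|_q\le C(\sum\ell_i^{d+q})^{1/q}$, which we read as $C\sup\ell_i$ if $q=\infty$. If $q\le p$, this is at most $C\delta$, by H\"older's inequality with the weights $\ell_i^d$. If $q>p$, it is at most $C(\sum\ell_i^{d+p})^{(1+d/q)/(d+p)}\le C\delta^{\theta_3}$.

Suppose that $R(x)<a$, and let $Q$ be the dyadic cube of side $a$ containing $x$. No dyadic cube of side $a$ inside $3Q$ is contained in a cube $Q_i$, since otherwise $x\in3Q_i$ and $\ell_i\ge a$. Hence $\tr_{3Q}\le A$. As $B_a(x)\subset3Q$, inequality \eqref{eq:SP} on $3Q$ yields $|\tu*\eta_a(x)-\tu_Q|\le Ca$.

Now descend from $Q$ through the dyadic cubes containing $x$, stopping if some $Q_i$ is reached. On each of these cubes the average of $\tr$ is at most $2^dA$. By \eqref{eq:SP}, the differences between successive averages of $\tu$ have absolute values summing to at most $Ca$. The averages either converge to $\tu(x)$, or end at $\tu_{Q_i}$, which is within $R(x)<a$ of $\tu(x)$.
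\end{proof}

The third proposition is the core of the argument. It bounds the local averages of $\tu$.

\begin{proposition}\label{prop:pencil}
There is a constant $a_0\in(0,1]$ such that for every $0<a\le a_0$ there is a function $N\ge0$ on $\Omega$ with
\begin{gather}
\tu*\eta_a\le u+Ca(1+N)\quad\text{in }\Omega,\label{eq:pencil}\\
\|N\|_1\le Ca^{-3/2}\int_{\{|y-y'|>ca^{3/2}\}}|y-y'|\,d\pi .\label{eq:N1}
\end{gather}
Suppose moreover that $p<\infty$, that $r\in[1,\infty]$, and that $\omega:=\frac12\big(p-(d+1)(1-\frac1r)\big)\ne0$. Then, with constants that also depend on $r$, we can require that
\begin{equation}\label{eq:Nr}
\|N\|_r\le C\delta^p\,a^{-\frac{3p+d-1}2+\frac{d-1}{2r}+\min\{\omega,0\}} .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the shape of the pencil.} Fix $0<\kappa\le1/4$. When \eqref{eq:Nr} is required, take $\kappa$ so small that $\kappa(2p+d)<|\omega|$. Let $L$ be a constant with $T_x+3\le L$ for all $x$, and let $a_0=(H_0/L)^2$. For $a\le s\le2L$ define
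\[
e(s)=\max\{s^\kappa,(a/s)^\kappa\},\qquad h(s)=\sqrt{as}\;e(s),\qquad\lambda(s)=a^{3/2}s^{-1/2}e(s)^2 .
\]
Here $h$ will be the radius of the pencil, and $\lambda$ will separate small displacements from large ones. The function $h$ is increasing and Lipschitz, with $h(a)=a$ and $H:=h(L)\le L\sqrt a\le H_0$. Since $e\le C$, $h'\le h/s$, $\lambda/h=ae/s$ and $\int_a^Le\,ds/s\le C$, we have
\begin{equation}\label{eq:profile}
h'\le C,\qquad ca^{3/2}\le\lambda\le Ch,\qquad\int_a^L\Big((h')^2+\frac\lambda h\Big)ds\le Ca .
\end{equation}

\emph{Step 2: averaging.} Fix $x\in\Omega$. In this step $h$, $h'$ and $\lambda$ are evaluated at $t+a$. For $|z|\le1$ consider the path
\[
\xi_z(t)=\gamma_x(t)+hz,\qquad0\le t\le T_x+2H.
\]
It starts at $x+az$, and it ends outside $\Omega$ by Proposition \ref{prop:paths}(a). By part (b) and \eqref{eq:profile}, $\int_{\xi_z}\rho^\alpha\,ds\le u(x)+Ca$; this is trivial if $\xi_z$ misses $\Omega$. Let $g=\alpha\bar\rho^{\alpha-1}$, a bounded Lipschitz function. By concavity,
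\begin{equation}\label{eq:concave}
\tr^\alpha\le\rho^\alpha+g(\tr-\rho)
\end{equation}
in $\Omega$, and both sides vanish outside $\Omega$. We integrate along $\xi_z$ and average with respect to $\eta(z)\,dz$. This gives
\[
\tu*\eta_a(x)\le u(x)+Ca+\int_0^{T_x+2H}\!\!\int\big(G_t(y)-G_t(y')\big)\,d\pi\,dt,
\]
where
\[
G_t(y)=h^{-d}g(y)\,\eta(z)\,|\dot\gamma_x(t)+h'z|,\qquad z=\frac{y-\gamma_x(t)}h .
\]
The function $G_t$ is nonnegative, vanishes outside $B_h(\gamma_x(t))$, and has Lipschitz constant at most $Ch^{-d-1}$. Therefore
\begin{equation}\label{eq:kernel}
G_t(y)-G_t(y')\le Ch^{-d-1}|y-y'|\,\mathbf 1_{\{|y-\gamma_x(t)|<h\}} .
\end{equation}
The pairs with $|y-\gamma_x(t)|<h$ and $|y-y'|\le\lambda$ have $y'\in B_{Ch}(\gamma_x(t))$, so their $\pi$-mass is at most $Ch^d$. Their total contribution is at most $C\int\lambda/h\,dt\le Ca$.

For the remaining pairs, let $s_j=2^ja$ for those $j\ge0$ with $s_j\le L$. Put $h_j=h(2s_j)$ and $\lambda_j=\min_{[s_j,2s_j]}\lambda$. On $[s_j,2s_j]$, the functions $h$ and $\lambda$ are comparable to $h_j$ and $\lambda_j$. Let $\nu_j$ be the $y$-marginal of $|y-y'|\mathbf 1_{\{|y-y'|>\lambda_j\}}\pi$, a measure on $\Omega$, and let $|\nu_j|$ be its mass. Define
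\[
Z_j(y)=\big\{(x,t):x\in\Omega,\ 0\le t\le T_x+2H,\ s_j\le t+a<2s_j,\ |y-\gamma_x(t)|<h(t+a)\big\}.
\]
Then \eqref{eq:pencil} holds with $N=\sum_jN_j$, where
\[
N_j(x)=a^{-1}h_j^{-d-1}\int\big|\{t:(x,t)\in Z_j(y)\}\big|\,d\nu_j(y).
\]

\emph{Step 3: the size of $N$.} Let $y\in\Omega$ and $(x,t)\in Z_j(y)$. Proposition \ref{prop:paths}(a) forces $t<T_x+2h_j$. Hence $t'=(t-2h_j)_+$ satisfies $t'<T_x$ and $|y-\gamma_x(t')|\le3h_j$. By part (c), each section of $Z_j(y)$, whether at fixed $x$ or at fixed $t$, has diameter at most $Ch_j$. It follows that
\begin{equation}\label{eq:Nj}
\|N_j\|_\infty\le Ca^{-1}h_j^{-d}|\nu_j|,\qquad\|N_j\|_1\le Ca^{-1}s_jh_j^{-1}|\nu_j| .
\end{equation}
Since $\sum s_j/h_j\le a^{-1/2}\sum s_j^{1/2-\kappa}\le Ca^{-1/2}$ and $\lambda_j\ge ca^{3/2}$, we obtain \eqref{eq:N1}.

If $p<\infty$, then $|\nu_j|\le\delta^p\lambda_j^{1-p}$. Interpolating in \eqref{eq:Nj}, inserting the definitions of $h$ and $\lambda$, and using $e\le C$, we find
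\[
\|N_j\|_r\le C\delta^pa^{-1}\lambda_j^{1-p}h_j^{-d}\big(s_jh_j^{d-1}\big)^{1/r}
\le C\delta^p\,a^{-\frac{3p+d-1}2+\frac{d-1}{2r}}\;s_j^{\omega}\,e(s_j)^{-2p-d}.
\]
If $\omega>0$, the bound $e(s)\ge s^\kappa$ gives $\sum s_j^\omega e(s_j)^{-2p-d}\le C$. If $\omega<0$, the bound $e(s)\ge(a/s)^\kappa$ shows that this sum is at most $Ca^\omega$. This proves \eqref{eq:Nr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The density $\hat\rho=(\Phi^{-1})_\sharp\tr$ on $\Omega$ satisfies $W_p(\hat\rho,\rho)\le2\delta$, because $\Phi^{-1}$ is $2$-Lipschitz. By Proposition \ref{prop:iso}, $\De(\Phi(x),\tr)\le\Lambda_+\De(x,\hat\rho)$. It therefore suffices to bound $w=(\tu-u)_+$ when $\Phi$ is the identity and $0<\delta\le1$.

Let $m(a)$ be the measure of $\{x\in\Omega:\tu*\eta_a>u+C_1a\}$, where $C_1$ is a large constant. For given $(p,q)$ we use at most two values of $r$, so $C_1$ can be fixed once. Since $\tu$ vanishes outside $\Omega$, we have $\|\tu\|_1\le C\|\nabla\tu\|_1\le C\int_\Omega\tr^\alpha\le C$. Hence $m(a)=0$ for $a>a_0$. For $a\le a_0$, \eqref{eq:pencil} gives $m(a)\le|\{N>1\}|$. By Proposition \ref{prop:spikes},
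\[
|\{w>Ca\}|\le|\{R\ge a\}|+m(a),\qquad a\in2^{\mathbb Z},
\]
and $\|R\|_q\le C\delta^\theta$. If $q<\infty$, it thus remains to bound $\Sigma=\sum_{a\in2^{\mathbb Z}}a^qm(a)$ by $C\delta^{q\theta}$. If $q=\infty$, it remains to show that $m(a)=0$ for $a\ge C\delta^\theta$.

If $p=\infty$, then \eqref{eq:N1} gives $m(a)=0$ for $a\ge C\delta^{2/3}$, and both claims follow. So let $p<\infty$, and set
\[
a_1=\delta^{\frac{2p}{3p+d-1}},\qquad a_2=\delta^{\frac p{p+d}},\qquad
q_c=\begin{cases}\frac{p(2d+1)}{d+1-p}&\text{if }p<d+1,\\ \infty&\text{otherwise.}\end{cases}
\]
Chebyshev's inequality and \eqref{eq:Nr} give two families of bounds:
\begin{align}
m(a)&\le C_\sigma\,a_1^{(d-1)/2}(a_1/a)^\sigma&&\text{for }3p/2\le\sigma<q_c,\label{eq:tail1}\\
m(a)&\le C_\sigma\,a_2^{d}\,(a_2/a)^\sigma&&\text{for }q_c<\sigma<\infty.\label{eq:tail2}
\end{align}
Indeed, the first comes from the finite $r\ge1$ with $\omega>0$, taking $\sigma=\frac12(r(3p+d-1)-(d-1))$. The second comes from those with $\omega<0$, taking $\sigma=r(p+d)-d$. If $p<d+1$, then $\omega$ changes sign at $r=(d+1)/(d+1-p)$, where both expressions for $\sigma$ equal $q_c$. We now distinguish cases.
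\begin{itemize}
\item If $q<3p/2$, we use $m(a)\le C\min\{1,\delta^pa^{-3p/2}\}$, which follows from \eqref{eq:tail1} with $\sigma=3p/2$. This gives $\Sigma\le C\delta^{2q/3}$.
\item If $q=3p/2$ and $p>1$, then \eqref{eq:N1} gives
\[
\Sigma\le C\int|y-y'|\sum_{ca^{3/2}<|y-y'|}a^{3(p-1)/2}\,d\pi\le C\delta^p=C\delta^{2q/3}.
\]
\item If $3p/2<q<q_c$, we use \eqref{eq:tail1} with some $\sigma<q$ for $a\le a_1$, and with some $\sigma>q$ for $a>a_1$. This gives $\Sigma\le Ca_1^{q+(d-1)/2}=C\delta^{q\theta_2}$.
\item If $q_c<q<\infty$, the same argument with \eqref{eq:tail2} gives $\Sigma\le Ca_2^{q+d}=C\delta^{q\theta_3}$.
\item If $q=\infty$ and $p\ne d+1$, we take $r=\infty$ in \eqref{eq:Nr}. Then $\|N\|_\infty\le C$, and hence $m(a)=0$ by \eqref{eq:pencil}, for $a\ge a_1=\delta^{\theta_2}$ if $p>d+1$, and for $a\ge a_2=\delta^{\theta_3}$ if $p<d+1$.
\end{itemize}
Only the critical pairs remain. For $(1,3/2)$, the bound in the first case, summed over $a\le a_0$, gives $\Sigma\le C\delta\log(2/\delta)$. For $q=q_c<\infty$, summing \eqref{eq:tail1} over $a\le a_0$ gives $\Sigma\le C_\sigma a_1^{\sigma+(d-1)/2}$, with $\sigma$ as close to $q$ as we like. For $(d+1,\infty)$, we use $W_{p'}\le W_p$ and apply the result with $p'<p$ close to $p$.
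\end{proof}

\subsection{Optimality of the estimate}

The exponent $\theta$ is optimal for each individual regular density whose depth is smooth somewhere. This covers the uniform density on a cube, as well as smooth regular densities on smooth domains, whose depth is smooth near the boundary. The difficulty is that the mass used to raise the density must be taken from somewhere, and this creates shortcuts. In this subsection constants may depend on $\rho$.

\begin{proposition}\label{prop:sharp}
Let $\rho$ be regular, and suppose that $u$ is $C^\infty$ on some nonempty open subset of $\Omega$. For all $p,q\in[1,\infty]$ and all small $\delta>0$ there is a density $\tr$ on $\Omega$ with
\[
W_p(\tr,\rho)\le\delta\qquad\text{and}\qquad\|(\tu-u)_+\|_q\ge c\delta^\theta .
\]
\end{proposition}

\begin{proof}
We realize each of the three exponents. In both constructions $K$ is a large constant and $a$ is small depending on $K$. Until $K$ is fixed, $c$ and $C$ do not depend on it.

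\emph{Tubes.} Where $u$ is smooth we have $|\nabla u|=\rho^\alpha$, so the vector field $b=\alpha^{-1}|\nabla u|^{1/\alpha-2}\nabla u$ is smooth and nonzero. Choose smooth local coordinates $(s,y)\in[-\ell,\ell]\times[-\ell,\ell]^{d-1}$ in which $b=\partial_s$, and let $X$ be the vector field $\partial_{y_1}$. Fix $\chi\in C_c^\infty(-\ell,\ell)$ equal to $1$ near $0$, and $\psi\in C_c^\infty((0,1)^{d-1})$ with $\partial_1\psi\ge1$ on some open set. Let $h=K\sqrt a$, take $n$ disjoint cubes $y^i+(0,h)^{d-1}$ in $(-\ell,\ell)^{d-1}$, and set
\[
\Psi(y)=\sum_{i=1}^n\psi\Big(\frac{y-y^i}h\Big),\qquad v=ah\,\chi(s)\,\partial_1\Psi(y),\qquad E=ah\,\chi'(s)\Psi(y)X,
\]
extended by zero. Then $|\nabla v|\le Ca/h$ and $|E|\le Cah$, while
\[
\dv E=b\cdot\nabla v+ah\,\chi'\Psi\dv X=b\cdot\nabla v+O(ah)=O(a).
\]
Thus $\tr=\rho+\dv E$ is a density, and $\rho/2\le\tr\le2\rho$. By Taylor's formula, in the coordinate patch,
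\[
|\nabla(u+v)|^{1/\alpha}\le\rho+b\cdot\nabla v+C|\nabla v|^2\le(1+\zeta)\tr,\qquad\zeta=Ca(h+K^{-2}).
\]
Consequently $|\nabla(u+v)|\le(1+\zeta)\tr^\alpha$ almost everywhere in $\Omega$. Integrating along paths gives $u+v\le(1+\zeta)\tu$, and so $\tu-u\ge v-C\zeta$. Fix $K$ so that $C\zeta\le a/2$ for all small $a$. Then $\tu-u\ge a/2$ on the set $\{v\ge a\}$, whose measure is at least $cnh^{d-1}$.

The densities $\rho_t=\rho+t\dv E$, $0\le t\le1$, are transported by the smooth compactly supported velocity $-E/\rho_t$. Using its flow as a coupling gives $W_p(\tr,\rho)\le C\|E\|_p$. In summary,
\[
W_p(\tr,\rho)\le Ca^{3/2}(nh^{d-1})^{1/p},\qquad\|(\tu-u)_+\|_q\ge ca\,(nh^{d-1})^{1/q}.
\]
Taking $n$ comparable to $h^{1-d}$ realizes $\theta_1$, and taking $n=1$ realizes $\theta_2$.

\emph{A ball.} Fix $x_0\in\Omega$, and now let $\psi\in C_c^\infty(B_1)$ satisfy $0\le\psi\le1$ and $\psi=1$ on $B_{1/2}$. Set
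\[
\tr(x)=\rho(x)+\psi\Big(\frac{x-x_0}a\Big)-K^{-d}\psi\Big(\frac{x-x_0}{Ka}\Big).
\]
For large $K$ this is a density with $c\le\tr\le C$ on $\Omega$. Let $\gamma$ be an optimal path for $\tr$ from a point $x\in B_{a/4}(x_0)$. It has length at least $a/4$ in $B_{a/2}(x_0)$, where $\tr^\alpha\ge\rho^\alpha+c$. By comparison with a segment, it has length at most $CKa$ in $B_{Ka}(x_0)$, where $\tr^\alpha\ge\rho^\alpha-CK^{-d}$. Hence
\[
\tu(x)-u(x)\ge\int_\gamma(\tr^\alpha-\rho^\alpha)\,ds\ge ca-CK^{1-d}a .
\]
Since $d\ge2$, we can fix $K$ so that $\|(\tu-u)_+\|_q\ge ca^{1+d/q}$. We have moved mass at most $Ca^d$ by at most $2Ka$, so $W_p(\tr,\rho)\le Ca^{1+d/p}$. This realizes $\theta_3$.
\end{proof}

Outside the stated ranges of $\alpha$ and $q$ there is no estimate at all.

\begin{proposition}\label{prop:range}
Let $\rho$ be regular and $\delta>0$. If $\alpha>1$, or if $q$ is not admissible, then $\|(\tu-u)_+\|_q$ is unbounded over the densities $\tr$ on $\Omega$ with $W_\infty(\tr,\rho)\le\delta$ and $\tr\ge(1-\delta)\rho$.
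\end{proposition}

\begin{proof}
We may assume that $\delta$ is small and that $0\in\Omega$. We take $\tr=\rho-\varphi+\varphi_t$, where $0\le\varphi\le\delta\rho$ is a fixed nonzero radial continuous function, $\varphi_t\ge0$ is radial and continuous with the same mass, and $t\to0$.

If $\alpha>1$, let both be supported in a spherical shell of thickness $\delta$ around a fixed ball in $\Omega$, with $\varphi_t\ge c/t$ on a subshell of thickness $t$. Radial transport shows that $W_\infty\le\delta$, and $\tu\ge ct^{1-\alpha}$ throughout the ball.

Otherwise let both be supported in $B_{\delta/2}$. If $1/q<\alpha-1/d$, take $\varphi_t\ge ct^{-d}$ on $B_t$, so that $\|\tu\|_q\ge ct^{1-\alpha d+d/q}$. If $(q,\alpha)=(\infty,1/d)$, take $\varphi_t\ge c|x|^{-d}/\log(1/t)$ for $t\le|x|\le\delta/4$, as in \cite[Proposition 2.5]{MM}. Then $\tu(0)\ge c\log(1/t)^{1-1/d}$.
\end{proof}

\subsection{Can the estimate be two-sided?}

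After showing that the depth can break down at a single point, Molina-Fructuoso and Murray suggest that small changes of the distribution should be unable to affect it over large regions \cite[after Proposition 2.12]{MM}. This is false if mass may be removed, since the thin channel that they use at one point can be replaced by a network of channels.

\begin{proposition}\label{prop:lower}
Let $\rho$ be a density on a bounded set $\Omega$, and let $\alpha,\delta>0$. There is a density $\tr$ on $\Omega$ with $W_\infty(\tr,\rho)\le\delta$, $\|\tr-\rho\|_1\le\delta$ and $\sup\tu\le\delta$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the union of the edges of a cubic grid of side $\ell$, and let $\chi_t=\min\{1,\operatorname{dist}(\cdot,\Gamma)/t\}$. For each open grid cube $Q$ meeting $\Omega$, fix a continuous probability density $\varphi_Q$ compactly supported in $Q\cap\Omega$. Set
\[
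\tr=\chi_t\rho+\sum_Q\varphi_Q\int_Q(1-\chi_t)\rho .
\]
The mass of every cube is unchanged, so $W_\infty(\tr,\rho)\le\sqrt d\,\ell$. Since $\Gamma$ is a null set, for small $t$ we have $\|\tr-\rho\|_1\le\delta$ and $\tr\le2\|\rho\|_\infty$. Every point is within $\sqrt d\,\ell$ of $\Gamma$, along which one can leave $\Omega$ at no cost. Thus $\tu\le\sqrt d\,\ell(2\|\rho\|_\infty)^\alpha$, and it suffices to take $\ell$ small.
\end{proof}

Exchanging the roles of the two densities also shows that Theorem \ref{thm:main} cannot hold uniformly over all continuous $\rho$. On the other hand, the suggestion in \cite{MM} is correct in Huber's contamination model, with a linear rate.

\begin{proposition}\label{prop:huber}
Let $\rho$ be regular. Every density $\tr$ on $\Omega$ satisfies $\|(\tu-u)_+\|_1\le C\|\tr-\rho\|_1$. If $\tr=(1-\tau)\rho+\tau\rho'$ for some density $\rho'$ on $\Omega$ and some $\tau\in[0,1]$, then $\|\tu-u\|_1\le C\tau$.
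\end{proposition}

\begin{proof}
By \eqref{eq:concave}, $\tu(x)-u(x)\le C\int_0^{T_x}|\tr-\rho|(\gamma_x(t))\,dt$. By Proposition \ref{prop:paths}(c), for each $t$ and each Borel set $S$, the set $\{x:T_x>t,\ \gamma_x(t)\in S\}$ is the image of a subset of $S$ under a $C$-Lipschitz map. Its measure is therefore at most $C|S|$. Integrating in $x$ proves the first claim. The second follows from the first and from $\tu\ge(1-\tau)^\alpha u\ge(1-\tau)u$.
\end{proof}

Two-sided Wasserstein robustness can be restored by an analyst who knows the budget and the regularity bounds. Suppose that the observed measure $\mu$ satisfies $W_p(\mu,\rho)\le\delta\le1/4$, and let $\rho'$ be any density on $\Omega$ with the same regularity bounds and $W_p(\mu,\rho')\le\delta$. Applying Theorem \ref{thm:main} in both directions gives $\|\De(\cdot,\rho')-u\|_q\le C\delta^\theta$ whenever $q$ is admissible and $(p,q)$ is not critical.

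\subsection{Summary of properties}

\begin{itemize}
\item \textbf{Near-isometries:} They change the depth by a factor between $\Lambda_-$ and $\Lambda_+$, and both constants are attained (Proposition \ref{prop:iso}).
\item \textbf{Raising the depth:} For regular densities, a further Wasserstein budget has a bounded effect in $L^q$ exactly when $\alpha\le1$ and $q$ is admissible. The optimal exponent is then $\theta$ (Theorem \ref{thm:main}, Propositions \ref{prop:sharp} and \ref{prop:range}). At critical pairs we have not determined whether a logarithmic or similar correction is needed.
\item \textbf{Lowering the depth:} Any positive Wasserstein or total variation budget can make the depth uniformly small (Proposition \ref{prop:lower}).
\item \textbf{Huber contamination:} For regular densities the effect in $L^1$ is at most linear if $\alpha\le1$, and unbounded if $\alpha>1$ (Propositions \ref{prop:huber} and \ref{prop:range}).
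\end{itemize}

\section{Extension to densities with unbounded support}\label{sec:whole}

When $p=\infty$ there are no large displacements, and we do not need to know that optimal paths stay apart. This allows us to treat rougher densities and the whole space. Let $A_0=\overline B_1$, and let $A_j=\{2^{j-1}\le|x|\le2^j\}$ for $j\ge1$.

\begin{definition}\label{def:beta}
Let $0<\beta\le2$. A positive density $\rho$ on $\R^d$ is \emph{$(\beta,M)$-regular} if there are numbers $M_j\ge1$ with $\sum_j2^jM_j\sup_{A_j}\rho^\alpha\le M$ such that, for every $x\in A_j$, some vector $v$ with $|v|\le M_j$ satisfies
\begin{equation}\label{eq:beta}
\rho(x+z)\le\rho(x)\big(1+v\cdot z+M_j|z|^\beta\big)\qquad\text{for }|z|\le1 .
\end{equation}
\end{definition}

\begin{example}
A nondegenerate Gaussian density satisfies $\rho(x+z)\le\rho(x)e^{v\cdot z}$, with $|v|\le C2^j$ on $A_j$. This gives \eqref{eq:beta} with $\beta=2$ and $M_j=e^{C2^j}$, while $\sup_{A_j}\rho^\alpha\le Ce^{-c4^j}$. Inequality \eqref{eq:beta} is preserved under mixing. Hence every finite Gaussian mixture is $(2,M)$-regular for some $M$.
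\end{example}

\begin{theorem}\label{thm:whole}
Let $\rho$ be $(\beta,M)$-regular, let $q$ be admissible, and let $(\Phi,\tr)$ be an $(\e,\delta,\infty)$-corruption of $\rho$ with $0<\delta\le1/16$. For every ball $B$ of radius at least $\delta$,
\[
|B|^{-1/q}\big\|\big(\De(\Phi(\cdot),\tr)-\Lambda_+\De(\cdot,\rho)\big)_+\big\|_{L^q(B)}\le C\delta^{\beta/(1+\beta)},
\]
where $C$ depends only on $d,\alpha,q$ and $M$.
\end{theorem}

\begin{proof}
As before, we may assume that $\Phi$ is the identity and that $\delta\le1/8$. Integrating along rays shows that $u\le CM$, and $u$ is $M$-Lipschitz.

Fix $x$. A minimizing sequence of unit speed paths from $x$ has a subsequence converging locally uniformly to a $1$-Lipschitz curve $\gamma$. By Fatou's lemma, $\int_0^\infty\rho^\alpha(\gamma)\,dt\le u(x)$. Since $\rho$ is locally bounded below, $\gamma$ tends to infinity. It is therefore optimal and has unit speed. Any two points of $A_j$ can be joined within $A_j$ by a curve of length at most $C2^j$. Comparing with such a curve between the first and last visits to $A_j$, we see that the cost of $\gamma$ in $A_j$ is at most $C2^j\sup_{A_j}\rho^\alpha$. Write $M(t)=M_j$ for the least $j$ with $\gamma(t)\in A_j$. Then
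\begin{equation}\label{eq:weights}
\int_0^\infty M(t)\rho^\alpha(\gamma(t))\,dt\le CM,\qquad M(t)\rho^\alpha(\gamma(t))\le M .
\end{equation}

We use the pencil $\gamma(t)+h(t)z$, with
\[
h(t)=\min\big\{\delta^{1/(1+\beta)},\ \delta^{1/3}(t+\delta)^{2/3}\big\}.
\]
Then $h(0)=\delta\le h\le1/2$, $(h')^2\le\delta/h$ and $h^2\le h^\beta\le\delta/h$. Fix $t$, put $\rho_*=\rho(\gamma(t))$, and let $G_t(y)=h^{-d}\eta(z)|\dot\gamma+h'z|$, where $y=\gamma(t)+hz$. We have $|\dot\gamma+h'z|\le1+h'\dot\gamma\cdot z+(h')^2/2$ and $\big||\dot\gamma+h'z|-1\big|\le h'$. Together with $\int z\eta\,dz=0$ and \eqref{eq:beta}, these give
\[
\int G_t\le1+(h')^2,\qquad\int G_t\,\rho\le\rho_*\big(1+(h')^2+M(t)hh'+2M(t)h^\beta\big).
\]
As in \eqref{eq:kernel}, and by \eqref{eq:beta} again,
\[
\int G_t(\tr-\rho)\le Ch^{-d-1}\delta\int_{B_{2h}(\gamma(t))}\rho\le CM(t)\rho_*\,\frac\delta h .
\]
Concavity gives $\tr^\alpha\le\rho_*^\alpha(1-\alpha+\alpha\tr/\rho_*)$, so that $\int G_t\tr^\alpha\le\rho_*^\alpha(1+CM(t)\delta/h)$. Moreover,
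\[
\delta/h(t)\le\delta^{\beta/(1+\beta)}+(\delta/t)^{2/3}\mathbf 1_{\{t\le1\}} .
\]
Integrating in $t$ and using \eqref{eq:weights}, we obtain
\[
\tu*\eta_\delta(x)\le\int_0^\infty\!\!\int G_t\,\tr^\alpha\,dy\,dt\le u(x)+C\delta^{\beta/(1+\beta)} .
\]
In particular $\tu$ is finite. Since $\int_{B_\delta(x)}\tr\le\int_{B_{2\delta}(x)}\rho\le C\delta^d$, inequality \eqref{eq:SP} shows that $\tu$ is within $C\delta$ of the number $\tu*\eta_\delta(x)$ in the normalized $L^q$ norm on $B_\delta(x)$. As $u$ is Lipschitz, this proves the theorem for balls of radius $\delta$. A larger ball $B$ is covered by at most $C|B|\delta^{-d}$ such balls.
\end{proof}

\begin{example}
The exponent $\beta/(1+\beta)$ is optimal. Let $\rho_0$ be the standard Gaussian density. Outward rays are optimal for $\rho_0$, and its depth is bounded, smooth away from the origin, and tends to zero at infinity. The tube construction in Proposition \ref{prop:sharp} therefore applies to it, which settles the case $\beta=2$.

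Let $\beta<2$, and let $\vartheta$ be the polar angle in the $(x_1,x_2)$ plane. Choose a smooth function $0\le\chi\le1$ which is independent of $\vartheta$, has compact support in $\{|x|>3,\ (x_1,x_2)\ne0\}$, and equals $1$ on $\{4\le|x|\le5,\ x_1^2+x_2^2\ge|x|^2/2\}$. For large integers $n$ set
\[
\rho_n=\rho_0\,\big(1+n^{-\beta}\chi\cos n\vartheta\big).
\]
The second factor is at least $1/2$ and is bounded in the H\"older class of order $\beta$. Hence $\rho_n$ is $(\beta,M)$-regular with $M$ independent of $n$. The map $\vartheta\mapsto\vartheta+n^{-1-\beta}\chi\sin n\vartheta$ pushes $\rho_n$ forward to $\rho_0$, so $W_\infty(\rho_0,\rho_n)\le Cn^{-1-\beta}$.

Starting from a point $x\in B_{1/2}(e_1)$, move radially outward. While the radius increases from $2$ to $3$, also rotate at a constant rate, by at most $\pi/n$, so as to reach $\cos n\vartheta=-1$. The rotation is orthogonal to the radial motion, so it costs at most $Cn^{-2}$. The rest of the path saves at least $cn^{-\beta}$. Thus, for large $n$,
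\[
\De(\cdot,\rho_0)-\De(\cdot,\rho_n)\ge cn^{-\beta}\qquad\text{on }B_{1/2}(e_1).
\]
Taking $\rho=\rho_n$ and $\tr=\rho_0$ shows that no larger exponent holds uniformly over the class.
\end{example}

\appendix
\section{Proofs of the results on optimal paths}

\begin{proof}[Proof of Proposition \ref{prop:paths}]
Let $f=\bar\rho^\alpha$. On $\Omega$, the function $u$ is the distance to $\R^d\setminus\Omega$ in the complete $C^{1,1}$ metric $f^2|dx|^2$. Hence an optimal path $\gamma=\gamma_x$ exists, stays in $\Omega$ until its endpoint, and has Euclidean length $T=T_x\le C$. When parametrized with unit speed it is $C^2$ and solves the geodesic equation
\begin{equation}\label{eq:geo}
\frac d{dt}\big(f(\gamma)\dot\gamma\big)=\nabla f(\gamma).
\end{equation}
We extend it to $[0,\infty)$ as a unit speed solution of \eqref{eq:geo}, so that $|\ddot\gamma|\le C$. The arguments below apply to every optimal path.

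(a) Let $B$ be an open exterior ball of radius $r_0$ at $\gamma(T)$. Since $\gamma$ also minimizes the distance from $x$ to $\overline B$, the vector $n=\dot\gamma(T)$ is the inner normal of $B$. Thus
\begin{equation}\label{eq:ball}
\gamma(T)+v\in B\quad\Longleftrightarrow\quad2r_0\,n\cdot v>|v|^2 .
\end{equation}
For $s\ge-T$ and $|z|\le|s|/2$, the vector $v=\gamma(T+s)+z-\gamma(T)$ equals $sn+z+O(s^2)$. If $H_0$ is small and $0<|s|\le2H_0$, it follows that $\gamma(T+s)+z$ lies in $B$ when $s>0$, and outside $B$ when $s<0$. In particular (a) holds.

(b) Let $\xi=\gamma+k$, and let $S$ be the last time at which $\xi\notin B$. This time exists because $\xi$ meets $\Omega$. If $T\ge2H$, the previous paragraph with $s=-2H$ shows that $S\ge T-2H$. So $|S-T|\le2H$ in all cases. From $|\dot\xi|\le1+\dot\gamma\cdot\dot k+|\dot k|^2/2$, Taylor's formula and \eqref{eq:geo},
\[
f(\xi)|\dot\xi|\le f(\gamma)+\frac d{dt}\big(f(\gamma)\dot\gamma\cdot k\big)+C\big(H^2+|\dot k|^2\big).
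\]
After time $S$ the path $\xi$ lies outside $\Omega$ and costs nothing. Integrating over $[0,S]$ and using $|S-T|\le2H$, we get
\[
\int_\xi\rho^\alpha\,ds\le u(x)-f(x)\dot\gamma(0)\cdot k(0)+f(\gamma(T))\big(S-T+n\cdot k(S)\big)+C\Big(H^2+\int|\dot k|^2\Big).
\]
Finally, $S-T+n\cdot k(S)=n\cdot(\xi(S)-\gamma(T))+O(H^2)$. This is at most $CH^2$ by \eqref{eq:ball}, because $\xi(S)\notin B$ and $|\xi(S)-\gamma(T)|\le3H$.

(c) The first inequality follows by comparing a piece of $\gamma$ with the segment joining its endpoints. For the second, apply (b) with the constant perturbation $k=x'-x$ and $H=|k|$. The perturbed path ends outside $\Omega$ by (a), so
\begin{equation}\label{eq:semiconcave}
u(x')\le u(x)-f(x)\dot\gamma_x(0)\cdot(x'-x)+C|x'-x|^2,\qquad x,x'\in\Omega.
\end{equation}
For $|x'-x|>H_0$ this holds trivially after increasing $C$. We add \eqref{eq:semiconcave} to the same inequality with $x$ and $x'$ exchanged. Since $f$ is Lipschitz and bounded below, we obtain
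\[
\big(\dot\gamma_{x'}(0)-\dot\gamma_x(0)\big)\cdot(x'-x)\ge-C|x'-x|^2 .
\]
Final segments of optimal paths are optimal. Hence $\frac d{dt}|\gamma_{x'}-\gamma_x|^2\ge-C|\gamma_{x'}-\gamma_x|^2$ for $t<\min\{T_x,T_{x'}\}$, and Gronwall's inequality proves (c).

It remains to check measurability. At almost every $x\in\Omega$ the function $u$ is differentiable, and there \eqref{eq:semiconcave} forces $\dot\gamma_x(0)=-\nabla u(x)/f(x)$. The solution of \eqref{eq:geo} depends continuously on its initial data, and $T_x$ is its first exit time from $\Omega$. So $\gamma_x$ and $T_x$ are measurable in $x$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} B. Allen and E. Bryden. Sobolev inequalities and convergence for Riemannian metrics and distance functions. arXiv:2112.05105.

\bibitem{AS} B. Allen and C. Sormani. Relating notions of convergence in geometric analysis. \emph{Nonlinear Anal.} 200, 2020.

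\bibitem{BJR} G. Bouchitt\'e, C. Jimenez and M. Rajesh. A new $L^\infty$ estimate in optimal mass transport. \emph{Proc. Amer. Math. Soc.} 135, 2007.

\bibitem{BDFM} G. Buttazzo, A. Davini, I. Fragal\`a and F. Maci\`a. Optimal Riemannian distances preventing mass transfer. \emph{J. Reine Angew. Math.} 575, 2004.

\bibitem{CE} J. Calder and M. Ettehad. Hamilton-Jacobi equations on graphs with applications to semi-supervised learning and data depth. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{CaSi} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{CS} P. Cardaliaguet and L. Silvestre. H\"older continuity to Hamilton-Jacobi equations with superquadratic growth in the gradient and unbounded right-hand side. \emph{Comm. Partial Differential Equations} 37, 2012.

\bibitem{CJS} G. Carlier, C. Jimenez and F. Santambrogio. Optimal transportation with traffic congestion and Wardrop equilibria. \emph{SIAM J. Control Optim.} 47, 2008.

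\bibitem{DG} D. Donoho and M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.} 20, 1992.

\bibitem{MM} M. Molina-Fructuoso and R. Murray. Eikonal depth: an optimal control approach to statistical depths. arXiv:2201.05274v1, 2022.

\bibitem{Mo} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.

\bibitem{Se} S. Semmes. Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincar\'e inequalities. \emph{Selecta Math.} 2, 1996.

\bibitem{TC} J. Taupin and F. Chazal. Fermat distance-to-measure: a robust measure-based metric. arXiv:2504.02381.

\bibitem{ZJS} B. Zhu, J. Jiao and J. Steinhardt. Generalized resilience and robust statistics. \emph{Ann. Statist.} 50, 2022.

\end{thebibliography}

\end{document}
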